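# Beating the logarithmic correction for false discovery rate control under known Gaussian dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional calibration (Fithian and Lei, 2022) controls the false discovery rate (FDR) at $\alpha m_0/m$ for $m$ dependent tests with $m_0$ true nulls. Outside positive dependence, it is guaranteed to retain the discoveries of the Benjamini–Hochberg (BH) procedure only at a level of order $\alpha/\log m$. We improve this guarantee for one- and two-sided $z$- and $t$-tests with any known correlation matrix. Our procedure has the same finite-sample FDR bound. On every data set, it retains all but a fraction $\delta$ of the BH discoveries at a level of order $\delta\alpha/(\log\log m)^3$, and all BH discoveries at a level of order $\alpha\log\log m/\log m$. We prove that the second order is optimal. We also prove that if the correlation is unknown, the full $\log m$ correction is needed even to make half as many discoveries as BH.

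## 1 Introduction

The BH procedure (Benjamini and Hochberg, 1995) can be protected against arbitrary dependence by dividing its level by $L_m=\sum_{k\le m}1/k$. This gives the BY procedure (Benjamini and Yekutieli, 2001). An analyst who knows the dependence should be able to pay less, and the dependence-adjusted procedures $\mathrm{dBH}_\gamma$ and dBY of Fithian and Lei (2022) do pay much less in simulations. Their general power guarantee, however, is that dBY contains BY, so it still carries the factor $L_m$.

This article lowers that factor in the Gaussian models, including linear regression, that are the main application of conditional calibration. Our key idea is to reject a hypothesis when it is backed by a significant weighted average of test statistics with which it is, up to a small tolerance, nonnegatively correlated. Positive semidefiniteness forces most BH discoveries to have such backing.

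Call $D$ a *correction* if a procedure with $\mathrm{FDR}\le\alpha m_0/m$ can always match $\mathrm{BH}(\alpha/D)$ in a specified sense. Theorems 5 and 6 give the following worst-case corrections. The lower bounds are for two-sided $z$-tests at fixed $\alpha$.

| Correlation | Sense in which BH is matched | Smallest correction |
|---|---|---|
| unknown | at least half as many discoveries | $\Theta(\log m)$ |
| known | all of its discoveries | $\Theta(\log m/\log\log m)$ |
| known | all but a fraction $\delta$ of its discoveries | $O((\log\log m)^3/\delta)$ |

### 1.1 Gaussian testing and the false discovery rate

We observe $Z\sim N_m(\mu,\sigma^2\Sigma)$, where $\Sigma$ is a known, possibly singular, correlation matrix. For $t$-tests we also observe an independent $\hat\sigma^2\sim\sigma^2\chi^2_\nu/\nu$ with $\nu\ge2$, and set $T=Z/\hat\sigma$. For $z$-tests we take $\sigma=1$, $T=Z$ and $\nu=\infty$.

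Let $f$, $\bar F$ and $h=f/\bar F$ be the density, upper tail and hazard of $t_\nu$. One-sided tests of $H_i:\mu_i\le0$ use $p_i=\bar F(T_i)$. Two-sided tests of $H_i:\mu_i=0$ use $p_i=2\bar F(|T_i|)$.

Write $\mathcal B(q)$ for the rejection set of $\mathrm{BH}(q)$. It is the largest set $A$ such that $p_j\le q|A|/m$ for all $j\in A$, and it contains every other such set. If $\mathcal H_0$ is the set of true nulls, the FDR of a rejection set $\mathcal R$ is $\mathbb E[|\mathcal R\cap\mathcal H_0|/|\mathcal R|]$, with $0/0=0$.

Following Fithian and Lei, let $S_i$ consist of $Z-\Sigma_{\cdot i}Z_i$ and, when $\nu<\infty$, of $V_i=\nu\hat\sigma^2+Z_i^2$. We call $\mathcal R$ *$\alpha$-calibrated* if

$$
\mathbb E\left[\frac{1\{i\in\mathcal R\}}{|\mathcal R|}\;\Big|\;S_i\right]\le\frac\alpha m\qquad\text{whenever }H_i\text{ is true}.\tag{1}
$$

This implies $\mathrm{FDR}\le\alpha m_0/m$. The union of an $\alpha_1$-calibrated and an $\alpha_2$-calibrated procedure is $(\alpha_1+\alpha_2)$-calibrated.

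### 1.2 Corrections for dependence

The proof of Theorem 2 of Fithian and Lei shows that their procedures satisfy (1). (We use the numbering of the July 2020 preprint.) Their Theorem 3 shows that $\mathrm{dBH}_1$ contains BH under conditional positive dependence, and that dBY always contains BY. The factor $L_m$ in the latter statement cannot be lowered for general models, because it is attained under a global null (Guo and Rao, 2008).

Later work enlarges such rejection sets by randomization (Xu and Ramdas, 2023), calibration of e-values (Lee and Ren, 2024), or closure (Xu et al., 2025; Ramdas, 2026). Ghosh and Sarkar (2025) shift the BH thresholds by amounts that depend on $\Sigma$. To our knowledge, none of these results gives a correction of order $o(\log m)$ uniformly over $\Sigma$.

A second line of work studies BH itself. It can exceed its nominal level for Gaussian tests (Dobriban, 2026), by an unbounded factor (Lei, 2026). For two-sided $z$-tests, Wei (2026) bounds the FDR of $\mathrm{BH}(q)$ by $t\{1+\log(1/t)\}$ when $t=eqm_0/m<1$. If one asks only for $\mathrm{FDR}\le\alpha$, this gives a correction of order $\log(1/\alpha)$, which is smaller than ours unless $\alpha$ is small relative to $m$. For the stronger guarantee $\alpha m_0/m$ it gives $\log m$ again. Theorem 6 shows that no analysis of BH could reduce this below the order $\log m/\log\log m$.

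Several of our tools have precedents:

- The reduction to a one-dimensional integral is due to Fithian and Lei.
- Nguyen and Fithian (2025) certify rejections by supporting sets, using independent sets of a dependence graph.
- Xu and Ramdas (2023) randomize BY with a single uniform variable.
- Wei (2026) proves global-null bounds using convex surrogates for counts, removal of negatively correlated partners, and averaging over the logarithm of the level.
- Our lower bounds use random means and opposite factor loadings, as in Lei (2026), and a single null in a rank-one model, as in Lyu and Wang (2026). Those constructions concern BH, while ours must defeat every procedure.

## 2 FDR control by certificates

### 2.1 The strategy

We treat one-sided tests until the end of the proof of Theorem 5. Fix $i$, and put $\rho=\Sigma_{\cdot i}$ and $\omega(y)=(1+y^2/\nu)^{1/2}$. Then $T=T(T_i)$, where

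$$
T(y)=y\rho+\omega(y)\xi,\qquad \xi=(Z-\rho Z_i)\sqrt{\nu/V_i},
$$

with the square root omitted when $\nu=\infty$. The vector $\xi$ is a function of $S_i$.

If $\mu_i=0$, then $T_i\sim t_\nu$ independently of $S_i$. If $\mu_i<0$, this symmetric conditional law is tilted by $e^{\mu_iZ_i/\sigma^2}$. The normalizing constant is at least one by Jensen's inequality, so the conditional density on $(0,\infty)$ is at most $f$. Hence, for a procedure $\mathcal R(T,U)$ that rejects only positive statistics and uses an independent $U\sim\mathrm{Unif}[0,1]$, the left side of (1) is at most

$$
\int_0^1\!\!\int_0^\infty\frac{1\{i\in\mathcal R(T(y),u)\}}{|\mathcal R(T(y),u)|}\,f(y)\,dy\,du.\tag{2}
$$

We need two facts about the path $T(y)$. All lemmas are proved in Appendix A.

**Lemma 1.**

*(a) The function $G=\bar F^{-1/2}$ is convex. In particular, for all real $x,x'$,*
$$
G(x')\ge G(x)\{1+h(x)(x'-x)/2\}.\tag{3}
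$$

*(b) Let $0<y<y'$ and $s=\log\{\bar F(y)/\bar F(y')\}$. There are $\kappa\ge1$ and $d>0$ such that $T(y')=\kappa\{T(y)+d\rho\}$ and $h(x)d\le s$ for all $x\le y$.*

For BH, the integral (2) becomes large when the statistics supporting the rejection of $H_i$ fall as $y$ rises. Then $H_i$ is rejected as part of smaller and smaller sets. A positive weighted average $\pi'T(y)$ with $(\Sigma\pi)_i\ge0$ cannot fall, so we require support of this kind.

The difficulty is that a large average need not produce many rejections, since its members need support of their own. We resolve this by mildly penalizing the variance $\pi'\Sigma\pi$. The first-order conditions for the best penalized average then exhibit many supported members.

### 2.2 Our method

Assume $m\ge16$, and set

$$
L=\log m,\qquad \ell=\log L\ge1,\qquad \varepsilon=L^{-8},\qquad \eta=\frac1{8\ell},
$$

so that $\varepsilon^\eta=1/e$. Fix a level $0<a\le1/8000$. For nonzero weights $w\in[0,1]^m$ and values $x\in\mathbb R^m$, define the *mass* $|w|=\sum_jw_j$, and let

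$$
\pi=\frac{w}{|w|},\qquad \bar x=\pi'x,\qquad Q(w,x)=\frac{m\bar F(\bar x)}{a|w|}\,(\pi'\Sigma\pi+\varepsilon)^\eta .
$$

For $u\in[0,1]$, we call $(w,x)$ a *$u$-certificate for $T$* if

- **(C1)** $x\le\lambda T$ coordinatewise for some $\lambda\in[0,1]$;
- **(C2)** $\sum_jw_j1\{\bar F(x_j)<t\}\le mt/a$ for all $t>0$;
- **(C3)** $Q(w,x)\le4e^u$.

By (C1), $T_j\ge x_j$ whenever $x_j>0$. Condition (C2) prevents a few extreme values from carrying the average. The certificate *supports* $i$ if

$$
(\Sigma\pi)_i\ge-\varepsilon\qquad\text{and}\qquad p_i\le2000\,a|w|/m.\tag{4}
$$

Let $\mathcal C_u=\mathcal C_u(T)$ be the set of indices supported by some $u$-certificate.

**Step 1: Levels.** Set $a=\alpha/(2C_0\ell^3)$ and $b=\alpha\ell/(C_1L)$, with absolute constants $C_0\ge4000$ and $C_1$ chosen below.

**Step 2: Certification.** Draw $U\sim\mathrm{Unif}[0,1]$ and form $\mathcal C_U$.

**Step 3: Rejection.** Return $\mathcal R=\mathcal C_U\cup\mathcal B(b)$.

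There is no pruning step. The analysis rests on three deterministic properties: most BH discoveries are supported, every certificate produces many rejections, and certificates survive along the path.

**Lemma 2 (Coverage).** *If $0<\delta<1$ and $q\le2\delta a$, then $|\mathcal B(q)\setminus\mathcal C_u|\le\delta|\mathcal B(q)|$ for every $u$. In particular, $|\mathcal C_u|\ge|\mathcal B(a)|/2$.*

**Lemma 3 (Abundance).** *If $T$ has a $u$-certificate of mass $k$, then $|\mathcal C_u|\ge\eta^2k/120^3$.*

**Lemma 4 (Persistence).** *Suppose a $u$-certificate for $T(y)$ has mass $k$ and supports $i$. Let $y'>y$ and $s=\log\{\bar F(y)/\bar F(y')\}$, and let $K$ be the size of $\mathcal B(a)$ at $T(y')$. Put*
$$
E=16000\,s\,(\varepsilon+K/k)+22\sqrt{K/k}.
$$
*Then $T(y')$ has a $u'$-certificate of mass $k$ whenever $u+E\le u'\le1$.*

### 2.3 FDR control and power

**Theorem 5.** *There is an absolute constant $C$ with the following property. For all $m\ge16$, $\alpha\in(0,1)$, $\nu\in[2,\infty]$ and correlation matrices $\Sigma$, and for one- or two-sided tests:*

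1. *$\mathcal R$ is $\alpha$-calibrated, so its FDR is at most $\alpha m_0/m$.*
2. *For every $\delta\in(0,1)$ and $q\le\dfrac{\delta\alpha}{C(\log\log m)^3}$, we have $|\mathcal B(q)\setminus\mathcal R|\le\delta|\mathcal B(q)|$.*
3. *For every $q\le\dfrac{\alpha\log\log m}{C\log m}$, we have $\mathcal B(q)\subseteq\mathcal R$.*

*Claims 2 and 3 hold for every value of $T$ and $U$. For two-sided tests, the method is applied to the $2m$ statistics $(T,-T)$, and $H_i$ is rejected if either of its copies is.*

*Proof.* Consider one-sided tests. Claim 2 follows from Lemma 2, and Claim 3 from Step 3. For Claim 1 it suffices to bound (2) by $\alpha/(2m)$ for each of the two parts of $\mathcal R$, for every $i$ and $\xi$.

Parameterize the path by $r=-\log\bar F(y)$, so that $f(y)\,dy=e^{-r}dr$. In this proof, $O(\cdot)$ hides only absolute constants, which do not depend on $a$.

*The certified set.* Put $n(r)=me^{-r}/a$. The event $i\in\mathcal C_u$ contributes at most $aI/m$ to (2), where

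$$
I=\iint1\{i\in\mathcal C_u\}\,\frac{n(r)}{|\mathcal C_u|}\,dr\,du .
$$

We show that $I=O(\ell^3)$. The region $n(r)\le1$ contributes at most $1$. If $i$ is supported by a certificate of mass $k$, then (4) gives

$$
n(r)\le2000k\le2000m.\tag{5}
$$

So the remaining values of $r$ lie in an interval of length $\log(2000m)\le4L$. On this interval, the points with $|\mathcal C_u|>Ln(r)$ contribute at most $4$.

Let $\mathcal E$ be the set of remaining points $(r,u)$, namely those with $n(r)>1$, $i\in\mathcal C_u$ and $|\mathcal C_u|\le Ln(r)$. By (5) and Lemma 3, the integrand is $O(\ell^2)$. It therefore suffices to show that $\mathcal E$ has area $O(\ell)$.

Choose $s_0\ge1$ with $s_0=O(\ell)$ such that

$$
4000Le^{-s_0}\le\min\{L^{-2},\ \eta^2/120^3\}.
$$

Suppose that $(r,u)$ and $(r+s,u')$ belong to $\mathcal E$, with $s\ge s_0$. Let $k$ be the mass of a certificate supporting $i$ at the first point. At the second point, (5) gives

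$$
|\mathcal C_{u'}|\le Ln(r)e^{-s}\le2000Le^{-s}k .
$$

This has two consequences there. By Lemma 3, there is no $u'$-certificate of mass $k$. By Lemma 2, $K=|\mathcal B(a)|\le k/L^2$. Since $s\le4L$ and $\varepsilon\le L^{-2}$, Lemma 4 forces

$$
u'<u+E\le u+O(1/L).\tag{6}
$$

Cover the interval of $r$ by at most $5L$ consecutive blocks of length $s_0$. For each block meeting $\mathcal E$, let $[u^-,u^+]$ be the smallest closed interval containing the $u$-coordinates of its points in $\mathcal E$.

List the even-numbered blocks meeting $\mathcal E$ from left to right. Any two are at least $s_0$ apart, so by (6) each $u^+$ exceeds the preceding $u^-$ by at most $O(1/L)$. Telescoping gives $\sum(u^+-u^-)\le1+5L\cdot O(1/L)$. The same holds for the odd-numbered blocks. Thus

$$
\sum_{\text{blocks}}(u^+-u^-)=O(1),\tag{7}
$$

and $\mathcal E$ has area $O(s_0)=O(\ell)$. We can now choose $C_0\ge4000$ with $I\le C_0\ell^3$, which gives $aI/m\le\alpha/(2m)$.

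*The BH set.* Since $\ell^4=O(\sqrt L)$, we can choose $C_1\ge14$ so that $a/b\ge\sqrt L$. The region $e^{-r}\le b/m$ contributes at most $b/m$. The other points with $i\in\mathcal B(b)$ lie in an interval of length $L$. Cover it by at most $1+2L/\ell$ blocks of length $\ell/2$.

Suppose $i\in\mathcal B(b)$ at the point $r$, corresponding to $T(y)$. Put $k=|\mathcal B(b)|$ and $z=\bar F^{-1}(bk/m)\le y$. Consider a later point $r+s$ of the same block, with $d$ as in Lemma 1(b). That lemma gives

$$
\bar F(z-d)\le e^s\bar F(z)\le\sqrt L\,bk/m\le ak/m<1/2 .
$$

So $z-d>0$, and the $k$ statistics that were at least $z$ are now at least $z-d$. Hence $|\mathcal B(a)|\ge k$ at $r+s$, and Lemma 2 gives $|\mathcal R|\ge k/2$ there.

The part of the block after $r$ therefore contributes at most $2e^{-r}/k\le2b/m$. Letting $r$ decrease to the infimum of such points bounds the contribution of the whole block. The total is at most

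$$
\frac bm\Big(3+\frac{4L}\ell\Big)\le\frac{7\alpha}{C_1m}\le\frac\alpha{2m}.
$$

*Two-sided tests.* The vector $(T,-T)$ follows our model in dimension $2m$. Only positive statistics are rejected, so at most one copy of each hypothesis is rejected. If $\mu_i=0$, both copies are null, both have conditioning statistic $S_i$, and each contributes at most $\alpha/(2m)$. For $q<1/2$, one-sided $\mathrm{BH}(q)$ on $(T,-T)$ coincides with two-sided $\mathrm{BH}(q)$ on $T$. Replacing $m$ by $2m$ changes only the constant $C$. ∎

**Remark 2.1 (Combining with dBH).** For any $\gamma$ and $\beta\in(0,1)$, the union of $\mathrm{dBH}_\gamma((1-\beta)\alpha)$ with our procedure at level $\beta\alpha$ is $\alpha$-calibrated. Taking $\beta=1/(2\ell)$, a vanishing share of the budget gives dBH the guarantee of Claim 2, with exponent $4$ in place of $3$.

**Remark 2.2 (Removing the randomization).** Theorem 5 also holds for a nonrandomized procedure, although an artificial one. Choose $v$ so that $\Sigma v$ has no zero entry, and replace $U$ by the fractional part of $Nv'T$ for a large $N$.

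Along the path, $\psi(y)=v'T(y)=(\Sigma v)_iy+(v'\xi)\omega(y)$ has a monotone derivative. The values of $y$ relevant to $\mathcal E$ lie in a compact interval that does not depend on $\xi$. On this interval, for small $\tau$, we have $|\psi'|\ge\tau$ outside a subinterval whose length tends to zero with $\tau$, uniformly in $\xi$. Indeed, a small $|\psi'|$ is impossible if $\nu=\infty$. Otherwise it forces $|v'\xi|$, and hence $|\psi''|$, away from zero.

Van der Corput's first-derivative estimate and Weyl's criterion now show that the fractional part of $N\psi$ equidistributes on each block as $N\to\infty$, uniformly in $\xi$. For large $N$, the points $r$ of a block with $(r,U)\in\mathcal E$ thus have measure at most $s_0(u^+-u^-)+1/L$. By (7) these measures sum to $O(\ell)$. The rest of the proof is unchanged.

## 3 Examples

**Linear models.** Let $Y\sim N_n(\mathbf X\beta,\sigma^2I)$, where $\mathbf X$ has full column rank $d\le n-2$. The coefficient $t$-statistics follow our model with $\nu=n-d$, and $\Sigma$ is $(\mathbf X'\mathbf X)^{-1}$ rescaled to have unit diagonal. Theorem 5 applies to any $m\ge16$ of the coefficients. Its constant depends neither on the collinearity of the design nor on the sparsity of $\beta$.

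**Contrasts.** Because $\Sigma$ may be singular, the theorem covers any prespecified family of contrasts in the same model. This includes comparisons to a control and all pairwise comparisons in an unbalanced one-way layout.

## 4 Limits on further improvement

Consider two-sided $z$-tests. Call a possibly randomized procedure *valid for $\Sigma$* if its FDR is at most $\alpha m_0/m$ for every $\mu$. We do not require (1), and the procedure may reject hypotheses with arbitrarily large $p$-values.

**Theorem 6.** *For each $\alpha\in(0,1)$ there is $C_\alpha$ such that the following hold for all large $m$.*

1. *For some $\Sigma\succ0$, no valid procedure always contains $\mathcal B(C_\alpha\log\log m/\log m)$.*
2. *No procedure that is valid for every $\Sigma$ always makes at least $|\mathcal B(C_\alpha/\log m)|/2$ rejections.*
3. *For some $(\mu,\Sigma)$ and some $q\le C_\alpha\log\log m/\log m$, the following event has positive probability: $\mathcal B(q)$ is nonempty, and for every $\gamma\in(0,1]$, $\mathrm{dBH}_\gamma(\alpha)$ rejects none of its members.*

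The proof is in Appendix B. The first claim shows that Claim 3 of Theorem 5 has the optimal order, so the exceptional fraction in Claim 2 cannot be removed. The other two show that Claim 2 cannot be obtained without knowing $\Sigma$, or by tuning $\gamma$ in $\mathrm{dBH}_\gamma$.

## 5 Discussion

Knowing a Gaussian correlation matrix saves only a factor of order $\log\log m$ if every BH discovery must be kept. It reduces the correction to a power of $\log\log m$ if a small fraction may be given up.

Our results concern the order of the correction. The constants are very large, we give no efficient algorithm for finding certificates, and we claim no gain over dBY at everyday values of $m$. We also do not claim that the exponent $3$ is optimal. Whether a constant correction suffices for fixed $\delta$ remains open.

## References

- Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.
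- Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.
- Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.
- Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* 50, 3091–3118. arXiv:2007.10438.
- Ghosh, D. and Sarkar, S. K. (2025). Dependence-aware false discovery rate control in two-sided Gaussian mean testing. arXiv:2511.19960.
- Guo, W. and Rao, M. B. (2008). On control of the false discovery rate under no assumption of dependency. *J. Statist. Plann. Inference* 138, 3176–3188.
- Lee, J. and Ren, Z. (2024). Boosting e-BH via conditional calibration. arXiv:2404.17562.
- Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.
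- Lyu, C. and Wang, R. (2026). On the false discovery rate of one-sided p-values under Gaussian dependence. arXiv:2611.19589.
- Nguyen, D. T. and Fithian, W. (2025). Controlling the false discovery rate under a non-parametric graphical dependence model. arXiv:2506.24126.
- Ramdas, A. (2026). Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.
- Wei, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.
- Xu, Z. and Ramdas, A. (2023). More powerful multiple testing under dependence via randomization. arXiv:2305.11126.
- Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.

## Appendix A. Proofs of the lemmas

### Proof of Lemma 1

We have $f'/f=-(1+1/\nu)x/\omega^2$. For $x>0$ this gives $-(f\omega^2/x)'=f(1+x^{-2})\ge f$. Integrating from $x$ to infinity yields $h\ge x/\omega^2$. Put $H=h\omega^2$. Since $\nu\ge2$,

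$$
(\log G')'=\tfrac32h-(1+1/\nu)\frac{x}{\omega^2}\ge0,\qquad(\log H)'=h-(1-1/\nu)\frac{x}{\omega^2}\ge0 .
$$

Both inequalities are immediate for $x\le0$. So $G$ is convex, and (3) follows from $G'=Gh/2$.

For (b), take $\kappa=\omega(y')/\omega(y)$ and $d=y'/\kappa-y$. The identity for $T(y')$ follows by substitution. Since $(x/\omega)'=\omega^{-3}$,

$$
d=\omega(y)\int_y^{y'}\omega^{-3}\le\int_y^{y'}\omega^{-2}.
$$

As $H$ is nondecreasing, every $x\le y$ satisfies $h(x)d\le H(y)d\le\int_y^{y'}H\omega^{-2}=s$. ∎

### Preliminary facts about certificates

Conditions (C1)–(C3) and (4) define a relatively closed set of tuples $(T,u,w,x,\lambda)$ in the region $w\ne0$, because the sum in (C2) is lower semicontinuous. The projection of this set to $(T,u)$ is $\sigma$-compact. Hence the procedure is Borel measurable.

Suppose $(w,x)$ satisfies (C2) and $0\le v\le w$. Then

$$
\sum_jv_jG(x_j)\le\int_0^\infty\min\Big\{|v|,\frac m{at^2}\Big\}\,dt=2\sqrt{m|v|/a}.\tag{8}
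$$

Take $v=w$ and apply Jensen's inequality to $G$. Since $\pi'\Sigma\pi\ge0$, the penalty in $Q$ is at least $1/e$, and we obtain

$$
\bar F(\bar x)\ge\frac{a|w|}{4m},\qquad Q(w,x)\ge\frac1{4e}.\tag{9}
$$

If (C3) also holds, then

$$
\bar F(\bar x)\le4e^2a|w|/m\le30\,a|w|/m.\tag{10}
$$

### Proof of Lemma 2

Let $A=\mathcal B(q)$ be nonempty and put $k=\delta|A|$. Choose $w$ to minimize $w'\Sigma w$ among weights in $[0,1]^m$ that vanish outside $A$ and have mass $k$. Set $x_j=\bar F^{-1}(2ak/m)$ on $A$ and $x_j=T_j$ elsewhere.

Every $j\in A$ has $p_j\le2ak/m$, so (C1) holds with $\lambda=1$. The sum in (C2) is $0$ for $t\le2ak/m$ and $k$ otherwise, so (C2) holds. Finally, $Q(w,x)\le2(1+\varepsilon)^\eta\le4$. Thus $(w,x)$ is a $u$-certificate for every $u$.

Let $i\in A$ with $w_i<1$, and let $e_i$ be the $i$th coordinate vector. The weights $w+t(ke_i-w)$ are feasible for small $t>0$. Minimality gives $(\Sigma\pi)_i\ge\pi'\Sigma\pi\ge0$, so the certificate supports $i$. At most $k$ indices have $w_i=1$, which proves the first assertion. The second is the case $\delta=1/2$. ∎

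### Proof of Lemma 3

Let $(w,x)$ be the certificate. Minimize $J(v)=Q(v,x)/\sqrt{|v|}$ over nonzero $v$ with $0\le v\le w$. Every such pair $(v,x)$ satisfies (C1) and (C2). By (9), $J(v)\to\infty$ as $v\to0$, so a minimizer $v$ exists. It satisfies

$$
\frac1{4e}\le Q(v,x)\le4e^u\sqrt{|v|/k}.
$$

Hence $(v,x)$ is a $u$-certificate, and $|v|\ge k/(16e^2)^2\ge k/120^2$.

From now on, $\pi$ and $\bar x$ refer to $v$. Put

$$
g_j=\frac{(\Sigma\pi)_j+\varepsilon}{\pi'\Sigma\pi+\varepsilon},\qquad\text{so that}\qquad\sum_jv_jg_j=|v| .
$$

If $v_j>0$, we may decrease $v_j$. Therefore

$$
0\ge|v|\,\partial_j\log J(v)=-h(\bar x)(x_j-\bar x)-\tfrac32+2\eta(g_j-1).
$$

Combining this with (3) and $\eta\le1/8$ gives

$$
G(x_j)\ge G(\bar x)\big(\tfrac18+\eta g_j\big).\tag{11}
$$

Let $A=\{j:v_j>0,\ g_j\ge0\}$. For $j\in A$, (10) and (11) give $\bar F(x_j)\le64\bar F(\bar x)\le1920\,a|v|/m<1/2$. So $x_j>0$ and $p_j\le\bar F(x_j)$. Thus $(v,x)$ supports every $j\in A$.

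It remains to show that $A$ is large. Write $v(A)=\sum_{j\in A}v_j$. By (11), (8) and (10),

$$
\eta|v|\le\sum_{j\in A}v_j\eta g_j\le\frac{\sum_{j\in A}v_jG(x_j)}{G(\bar x)}\le2\sqrt{30\,|v|\,v(A)} .
$$

Consequently $|\mathcal C_u|\ge|A|\ge v(A)\ge\eta^2|v|/120\ge\eta^2k/120^3$. ∎

### Proof of Lemma 4

We may assume $E\le1$, so that $K\le k/4$. Note that $y>0$ by (4). Let $(w,x)$ be the certificate, with $\lambda$ as in (C1), and take $\kappa,d$ from Lemma 1(b). Define

$$
\zeta=\bar F^{-1}(aK/m)>0,\qquad z_j=\min\{x_j+\lambda d\rho_j,\ \zeta\}.
$$

If $K=0$, take $\zeta=\infty$ and omit all truncation terms below. We show that $(w,z)$ is the required certificate.

*Condition (C1).* We have $z\le x+\lambda d\rho\le(\lambda/\kappa)T(y')$.

*Condition (C2).* The sum vanishes for $t\le aK/m$, and the bound is trivial for $t\ge1/2$. For other $t$, the sum is at most the number $N$ of $p$-values at $T(y')$ that are at most $t$. If $N>mt/a$, then $\mathrm{BH}(a)$ would make at least $N>K$ rejections, a contradiction.

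*Condition (C3).* An index with $x_j+\lambda d\rho_j>\zeta$ has $T_j(y')>\zeta$ and so belongs to $\mathcal B(a)$. There are at most $K$ such indices. By (C2) for $x$, and by (3),

$$
\sum_jw_j(x_j-\zeta)_+\le\frac ma\int_\zeta^\infty\bar F\le\frac ma\cdot\frac{2\bar F(\zeta)}{h(\zeta)}=\frac{2K}{h(\zeta)} .
$$

Put $\bar z=\pi'z$. Since $\pi'\rho=(\Sigma\pi)_i\ge-\varepsilon$ and $\rho_j\le1$, it follows that

$$
\bar x-\bar z\le d\Big(\varepsilon+\frac Kk\Big)+\frac{2K}{k\,h(\zeta)}.\tag{12}
$$

We need two comparisons of hazards. First, $h(\bar x)d\le8000s$. For $\bar x\le y$ this follows from Lemma 1(b). For $\bar x>y$, the density is decreasing, so (4) and (9) give $h(\bar x)\le h(y)\bar F(y)/\bar F(\bar x)\le8000h(y)$, and Lemma 1(b) applies at $y$.

Second, $\zeta\ge\bar x$ by (9) and $K\le k/4$. Thus $G'(\bar x)\le G'(\zeta)$, and (10) gives

$$
\frac{h(\bar x)}{h(\zeta)}\le\frac{G(\zeta)}{G(\bar x)}\le\sqrt{30k/K}.
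$$

Multiplying (12) by $h(\bar x)$ now yields $h(\bar x)(\bar x-\bar z)\le E/2$. By (3),

$$
\bar F(\bar z)\le(1-E/4)^{-2}\bar F(\bar x)\le e^E\bar F(\bar x).
$$

The weights have not changed, so $Q(w,z)\le4e^{u+E}$. ∎

## Appendix B. Proof of Theorem 6

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Put $L=\log m$, $\ell=\log L$, $\Delta=L^{-1/2}$ and $J=[\sqrt L,\,1.4\sqrt L]$. We compare with $\mathrm{BH}(c\alpha)$, where $1/L\le c\le1$. All estimates are for large $m$, uniformly in $c$.

Our models have a factor $Y\sim N(\theta,1)$. Each statistic is either a constant plus or minus $Y$, or a *filler*, meaning an independent $N(0,1)$ variable. The law of the data given $Y$ does not depend on $\theta$. The *share* of a set $A$ at $y$ is $\mathbb E[|\mathcal R\cap A|/|\mathcal R|\mid Y=y]$. We use two consequences of validity.

**(i)** Let $e(y)$ be the share of the fillers. They are null, so $\int\phi(y-\theta)e(y)\,dy\le\alpha$ for all $\theta$. Integrating over $\theta$ within distance $L^{1/4}$ of $J$ gives $\int_Je\le(\alpha+o(1))|J|$.

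**(ii)** If $A$ is the set of nulls other than fillers, then $\mathbb E[|\mathcal R\cap A|/|\mathcal R|]\le\alpha|A|/m$. To see this, give the fillers a nonzero mean, apply validity, and let that mean tend to zero. The laws converge in total variation.

### Claim 1

Set $\beta=(1+\alpha)/2$, $D=\lceil2\ell/(1-\beta)\rceil$, $M=\lfloor\beta D\rfloor$ and $n=\lfloor0.4L/D\rfloor$. For $t=1,\dots,n$, put

$$
y_t=\sqrt L+tD\Delta,\qquad k_t=\Big\lceil\frac{2m\bar\Phi(y_t)}{c\alpha}\Big\rceil .
$$

Cluster $t$ consists of $k_t$ copies of $2y_t-Y$. There are also $M$ *probes* $Y+j\Delta$, for $j=1,\dots,M$. All other statistics are fillers. Normal tail estimates give $k_1=o(m)$, $k_n\ge m^{0.01}$ and $k_{t+1}/k_t\le2e^{-D}$. Therefore

$$
M+\sum_{t'\ge t}k_{t'}\le2k_t,\qquad k_t\le\frac{3m\phi(y_t)}{c\alpha\sqrt L}.\tag{13}
$$

Define the disjoint windows $I_{tj}=(y_t-j\Delta,\ y_t-(j-1)\Delta)$. Their union $W\subset J$ has length $(\beta+o(1))|J|$. If $Y\in I_{tj}$, then cluster $t$ exceeds $y_t$ and probe $j$ lies in $(y_t,y_t+\Delta)$. So probe $j$ belongs to $\mathcal B(c\alpha)$. Since $\phi(y_t+\Delta)\ge\phi(y_t)/5$, (13) gives

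$$
\frac{\phi(y+j\Delta)}{2k_t}\ge\frac{c\alpha\sqrt L}{30m}\qquad(y\in I_{tj}).\tag{14}
$$

If $y_t+2\ell\Delta\le y\le2\sqrt L$, then $0\le2y_t-y\le y_t-2\ell\Delta$. By (13) and $c\ge1/L$,

$$
\phi(2y_t-y)\ge\frac{L^2}2\,\phi(y_t)\ge\frac{L^{3/2}}6\cdot\frac{\alpha k_t}m.\tag{15}
$$

This range of $y$ contains every window $I_{t'j}$ with $t'>t$, because $D-M\ge2\ell$.

Suppose a valid procedure contains $\mathcal B(c\alpha)$. At $\theta=2y_t$, the only nulls besides the fillers form cluster $t$. By (ii) and (15), the share of that cluster integrates to at most $6L^{-3/2}$ over all later windows.

For $y\in I_{tj}$, let $B(y)$ be the combined share of the fillers and clusters $1,\dots,t-1$. Using (i) and $n\le L$, we get

$$
\int_W(1-B)\ge(\beta-\alpha-o(1))|J|.
$$

By (13), at most $2k_t$ other hypotheses remain. So $\mathbb E[1/|\mathcal R|\mid Y=y]\ge(1-B(y))/(2k_t)$ on $I_{tj}$.

At $\theta=-j\Delta$, the only null besides the fillers is probe $j$. Apply (ii), use (14), and sum over $j$:

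$$
\frac{M\alpha}m\ge\frac{c\alpha\sqrt L}{30m}\,(\beta-\alpha-o(1))\,0.4\sqrt L .
$$

This is a contradiction when $c$ is a sufficiently large multiple of $\ell/L$.

Finally, fix $m$ and replace $\Sigma$ by $(1-\tau^2)\Sigma+\tau^2I$, treating the added noise as part of the procedure's randomization. As $\tau\to0$, the density of $Y$ converges in $L^1$. At each point of $I_{tj}$, the probability that probe $j$ belongs to $\mathcal B(c\alpha)$ tends to one. The finitely many integral inequalities above thus change by amounts tending to zero, uniformly over procedures. The contradiction persists for some $\tau>0$.

### Claim 2

Suppose $\mathcal R$ is valid for every $\Sigma$ and $|\mathcal R|\ge|\mathcal B(c\alpha)|/2$. Let

$$
\psi(t)=\frac2{c\alpha}\,\phi(t/2)\,1\{t\ge2\sqrt L\},
$$

whose integral is $o(1)$. Independently for each coordinate, draw an offset $t$ from this subprobability density and use the statistic $t-Y$. With the remaining probability, use a filler. Given the offsets and types, this is a Gaussian model, so (i) and (ii) hold after averaging.

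Fix $Y=y\in J$. The number of non-fillers exceeding $y$ is binomial with mean $k=4m\bar\Phi(y)/(c\alpha)\ge m^{0.01}$. With probability $1-o(1)$ it is at least $k/2$. On that event all of them belong to $\mathcal B(c\alpha)$, so $|\mathcal R|\ge k/4$.

Fix $A$ with $4e^{-A/2}<1-\alpha$. The expected number of non-fillers exceeding $y+A\Delta$ is $k\bar\Phi(y+A\Delta/2)/\bar\Phi(y)\le ke^{-A/2}$. Their share is therefore at most $4e^{-A/2}+o(1)$.

Let $u_j(y,z)$ be the expectation of $1\{j\in\mathcal R\}/|\mathcal R|$ when coordinate $j$ is set to $z$ and the others are generated given $Y=y$. Put $u=\sum_ju_j$. The share of all hypotheses is $1-o(1)$. Subtracting the preceding bound and using (i), we obtain

$$
(1-\alpha-4e^{-A/2}-o(1))|J|\le\int_J\int_{z\le y+A\Delta}\psi(y+z)\,u(y,z)\,dz\,dy.\tag{16}
$$

Now replace coordinate $j$ by $Y-\theta$. This changes the correlation matrix, but the procedure remains valid. Coordinate $j$ is almost surely the only null besides the fillers. Applying (ii) and summing over $j$ gives

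$$
\int\phi(z)\,u(\theta+z,z)\,dz\le\alpha\qquad\text{for every }\theta.\tag{17}
$$

In (16), substitute $\theta=y-z\ge-A\Delta$. Wherever $\psi(y+z)>0$ in the domain of integration,

$$
\frac{\psi(y+z)}{\phi(z)}=\frac2{c\alpha}\,e^{-\theta(y+3z)/8},\qquad0.4\sqrt L\le\frac{y+3z}8\le\sqrt L .
$$

By (17), the right side of (16) is at most

$$
\frac2c\left(A\Delta e^A+\int_0^\infty e^{-0.4\sqrt L\,\theta}\,d\theta\right)=\frac{2(Ae^A+2.5)}{c\sqrt L}.
$$

Since $|J|=0.4\sqrt L$, the product $cL$ is bounded by a constant depending only on $\alpha$.

### Claim 3

Recall the definition of $\mathrm{dBH}_\gamma(\alpha)$. It can reject $i$ only if $i\in\mathcal B(q)$ for some $q$ with $g_i(q)\le\alpha/m$, where $g_i$ is the nondecreasing function

$$
g_i(q)=\mathbb E_{\mu_i=0}\left[\frac{1\{i\in\mathcal B(q)\}}{|\mathcal B(\gamma\alpha)\cup\{i\}|}\;\Big|\;S_i\right].
$$

Use the singular model from Claim 1 with $c=31/n$. Keep only the first probe, call its index $i$, and turn the other probes into fillers. Work on the event that every filler has $p$-value greater than $\alpha$. Conditioning on $S_i$ fixes the fillers and leaves $Y$ free.

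We have $\bar\Phi(z)\ge\phi(z)/(1+z)$ for $z\ge0$. So in the range of (15), the $p$-value of cluster $t$ exceeds $2\alpha k_t/m$. By (13), that cluster then cannot be the lowest-numbered cluster in $\mathcal B(\alpha)$.

It follows that for $Y\in I_{t1}$, the set $\mathcal B(\alpha)$ contains no cluster before $t$, and $|\mathcal B(\gamma\alpha)\cup\{i\}|\le2k_t$. Now (14) gives

$$
g_i(c\alpha)\ge n\Delta\,\frac{c\alpha\sqrt L}{30m}>\frac\alpha m .
$$

Hence $\mathrm{dBH}_\gamma(\alpha)$ can reject $i$ only if $i\in\mathcal B(c\alpha)$.

With positive probability, we also have $Y>0$ and $c\alpha/m<p_i\le2c\alpha/m$. Then $Y=(1+o(1))\sqrt{2L}$ lies in the range of (15) for every $t$, so $\mathcal B(\alpha)$ contains no cluster. Thus $\mathcal B(c\alpha)=\varnothing$ and $\mathcal B(2c\alpha)=\{i\}$. Taking $q=2c\alpha=O(\ell/L)$ completes the proof. ∎
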